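# Cross-Gradient Descent for Learning Mean Field Games with Population-Aware Function Approximation: Optimal Rates with Resets, Exponential Cost without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-aware linear function approximation (PA-LFA) describes the value function and the population of a mean field game (MFG) by one finite-dimensional parameter. Its known guarantees require weak interactions, and their accuracy depends on how well the basis captures the whole transition operator. We ask what can be learned when the bases describe only the equilibrium. For monotone MFGs of any interaction strength and any positive temperature, the answer depends on how the learner accesses the game. If it can reset an agent to states drawn from the population basis, a single-loop stochastic method finds the equilibrium in polynomial time. Its squared error decays at the optimal rate $\widetilde O(1/T)$, down to a multiple of the squared approximation error of the equilibrium itself. No low-rank, completeness or eigenvalue condition is needed. Without resets, every algorithm needs exponentially many samples in the worst case, even for monotone potential games with known rewards and an exactly representable equilibrium. The same holds with arbitrary resets but no small population basis.

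## 1 Introduction

MFGs (Lasry and Lions, 2007) replace the interactions among many agents by an interaction with their state distribution. On a large state space, a learner must approximate both this distribution and the value function.

Zhang, Chen and Di (2025) introduced PA-LFA for this purpose. Their method, SemiSGD, updates both approximations together along one trajectory. They suggest that a good basis is one whose span is close to the equilibrium (their Appendix B.2), but their theorems need more:

1. Convergence to the equilibrium is proved only when both the interaction and the inverse temperature are small.
2. The approximation error is measured by the operator norm $\|\mathcal P_*-\Pi_\psi\mathcal P_*\|_{\rm TV}$. For deterministic motion in a continuous space with finitely many actions, this norm is at least one for every basis of densities.

This leaves two questions. Is it enough to represent the equilibrium? If so, is a single trajectory enough to find it?

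**Main results.** For monotone games, the answers are yes and no.

- We add a *cross-gradient* to SemiSGD, which moves the value parameter by the residual of the population equation and the population parameter by the Bellman residual. The resulting method, CrossSGD, has squared error $\mathrm{poly}\cdot(\epsilon^2+d\log T/T)$. Here $d$ is the number of parameters and $\epsilon$ is the approximation error of the equilibrium (Theorem 1). The result also allows weak non-monotone interactions, including population-dependent transitions.
- CrossSGD uses resets, and they are necessary. We construct games that it solves in polynomial time, but on which every reset-free learner needs $2^{\Omega(d)}$ samples. This covers SemiSGD with any step sizes or stabilization mechanism (Theorem 2(a)).
- The population basis is also necessary. Exact value features and a full generative model still leave the sample complexity exponential (Theorem 2(b)).

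**Related work.** Many finite-sample results for MFGs use contraction-type conditions (Guo et al., 2019; Zaman et al., 2023; Ocello et al., 2025). Learning results for monotone games typically use finite state spaces or accurate evaluation of every intermediate policy (Perrin et al., 2020; Zhang et al., 2023; Hu and Zhang, 2024). Huang et al. (2024) assume a class containing the true model. We make no representability assumption on the model or on non-equilibrium policies.

Exchanging the two MFG equations to obtain a monotone flow is due to Almulla et al. (2017), and rests on the Lasry–Lions uniqueness argument. Bayraktar et al. (2026) give a primal–dual scheme for monotone MFGs with a Galerkin implementation.

For single-agent problems, Chen et al. (2018) use value and occupancy features together. Bas-Serrano and Neu (2020) show that realizability alone does not justify the unregularized form of that approach. The closest guarantee to ours is that of Zhan et al. (2022), who learn a regularized optimal policy offline at rate $n^{-1/4}$, given a minimax oracle and a realizable value function and density ratio. Our action-value Lagrangian is related to that of Bas-Serrano et al. (2021).

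The new step in our upper bound is to combine the cross-gradient with the semi-gradient. Their sum controls its own variance, which gives both the fast rate and the linear dependence on $\epsilon$. The lower bound uses a combination lock with hidden labels, a known device (see Krishnamurthy et al., 2025; Li, 2026). Its new feature is a monotone interaction that makes the equilibrium exactly representable.

**Notation.** For a measure $p$, we write $\langle p,z\rangle=\int z\,dp$ and $\|z\|_p^2=\langle p,z^2\rangle$. The total variation norm is $\|\cdot\|_1$, and $\|\cdot\|$ is the Euclidean norm. The Hellinger distance is given by $\mathsf h^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$. It satisfies $\|p-p'\|_1\le2\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$.

For a policy $\pi$, we set $(\pi z)(s)=\sum_a\pi(a|s)z(s,a)$, and $\mu\pi$ is the joint law of $s\sim\mu$ and $a\sim\pi(\cdot|s)$. For a kernel $P$ and a state-action law $x$, $Pz$ is the expected value of $z$ at the next state, $xP$ is the law of that state, and $x\otimes P$ is the law of $(s,a,s')$. The symbol $\lesssim$ hides absolute constants.

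## 2 Mean field games with a representable equilibrium

### 2.1 Revisit MFGs with entry and exit

The state space $\mathcal S$ is standard Borel and there are $A<\infty$ actions. A population $M$ determines a reward $r_M(s,a)$ and a kernel $P_M(\cdot|s,a)$. Agents enter with law $\nu$ and leave after each step with probability $1-\gamma$. Let $H=1/(1-\gamma)$. The occupancy of a policy $\pi$ is $x^\pi_M=\mu^\pi_M\pi$, where

$$\mu^\pi_M=(1-\gamma)\nu+\gamma\,x^\pi_MP_M. \tag{1}$$

Thus $\mu^\pi_M$ is the invariant law of the chain in which each departing agent is replaced. At temperature $\tau>0$, define

$$V_Q(s)=\tau\log\Big(\frac1A\sum_ae^{Q(s,a)/\tau}\Big),\qquad \pi_Q(a|s)=\frac1Ae^{(Q(s,a)-V_Q(s))/\tau}.$$

**Definition 1 (Mean field equilibrium).** A pair $(Q_*,\mu_*)$ is a mean field equilibrium (MFE) if, with $V_*=V_{Q_*}$ and $\pi_*=\pi_{Q_*}$,

$$Q_*=r_{\mu_*}+\gamma P_{\mu_*}V_*,\qquad \mu_*=\mu^{\pi_*}_{\mu_*}. \tag{2}$$

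We assume that an MFE exists, fix one, and write $x_*=\mu_*\pi_*$ and $P_*=P_{\mu_*}$. The payoff of a policy is $J(\pi,M)=\langle x^\pi_M,\,r_M-\tau\log(A\pi)\rangle$. We measure inconsistency and exploitability together by

$$\mathrm{Gap}(\pi,M)=\|M-\mu^\pi_M\|_1+\sup_{\pi'}J(\pi',M)-J(\pi,M).$$

This convention differs from that of Zhang, Chen and Di, who use a SARSA target and discount along the stationary chain. Remark 2 treats such an additional discount.

### 2.2 Population-aware linear function approximation

Let $\phi(s,a)\in\mathbb R^{d_1}$ satisfy $\|\phi\|\le1$. Let $\psi_1,\dots,\psi_{d_2}$ be probability densities with respect to a probability measure $\varrho$ that we can sample, with $0\le\psi_i\le F$ everywhere. One can always take $\varrho$ to be the average of the basis measures and $F=d_2$. Set

$$Q_\theta=\phi^\top\theta,\qquad M_\eta=\psi^\top\eta,\qquad \xi=(\theta;\eta)\in\Xi=\{\|\theta\|\le1\}\times\Delta^{d_2},$$

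where $\Delta^{d_2}$ is the probability simplex. We identify $M_\eta$ with the measure $M_\eta\,d\varrho$. Let $d=d_1+d_2$, and let $G_\psi=\int\psi\psi^\top d\varrho$ be given. The approximation error is $\epsilon=\epsilon_\phi+\epsilon_\psi$, where

$$\epsilon_\phi=\min_{\|\theta\|\le1}\|Q_\theta-Q_*\|_\infty,\qquad \epsilon_\psi=\min_{\eta\in\Delta^{d_2}}\mathsf h(M_\eta,\mu_*).$$

Fix minimizers $\xi_\circ=(\theta_\circ;\eta_\circ)$, with corresponding functions $Q_\circ$ and $M_\circ$.

**Definition 2 (Access).** A *query* $(s,a,M)$ returns $r_M(s,a)$ and an independent draw from $P_M(\cdot|s,a)$. A *reset-free* learner may query only states that it has drawn from $\nu$ or received from earlier queries. A learner *with resets* may also query states drawn from $\varrho$.

Reset-free access includes a single trajectory, repeated episodes, and returns to previously visited states.

## 3 SemiSGD with cross-gradients

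Fix $\xi$, and write $Q=Q_\theta$, $V=V_Q$, $\pi=\pi_Q$, $M=M_\eta$ and $P=P_M$. For a transition $O=(s,a,s')$, the sampled and mean Bellman residuals are

$$\hat\delta(O)=r_M(s,a)+\gamma V(s')-Q(s,a),\qquad \delta=r_M+\gamma PV-Q.$$

For $O\sim x^\pi_M\otimes P$, the SemiSGD semi-gradients with a soft target are

$$g^{\rm TD}=-\phi(s,a)\hat\delta(O),\qquad g^{\rm MC}=G_\psi\eta-\psi(s).$$

We introduce the *look-ahead policy* $\pi^+(a|s)\propto\pi(a|s)e^{2\delta(s,a)/\tau}$. For $s_0\sim\nu$ and $\tilde O=(\tilde s,\tilde a,\tilde s')\sim\varrho\pi^+\otimes P$, the *cross-gradient* is

$$g^\times=\Big((1-\gamma)(\pi\phi)(s_0)+M(\tilde s)\big[\gamma(\pi\phi)(\tilde s')-\phi(\tilde s,\tilde a)\big]\ ;\ -\psi(\tilde s)\hat\delta(\tilde O)\Big).$$

Its first block tests equation (1) against the value features. Its second block tests the Bellman equation against the population basis.

For a sufficiently small absolute constant $c>0$, set

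$$\kappa=\frac{c\tau}{FH},\qquad w=\frac{c^2\tau}{32FH^3},\qquad \beta=\frac{c^3\tau}{F^2H^3}.$$

> **Algorithm 1 (CrossSGD).** Choose $\xi_1\in\Xi$ and set $W_0=I$. For $t=1,\dots,T$, using the functions determined by $\xi_t$:
>
> 1. Simulate one lifetime under $\pi$ and $P$. Let $s_0$ be its first state and $O$ its last transition.
> 2. Draw $\tilde s\sim\varrho$, then $\tilde a\sim\pi^+(\cdot|\tilde s)$, then a fresh $\tilde s'\sim P(\cdot|\tilde s,\tilde a)$.
> 3. Set $g_t=g^\times+\kappa\,\big(\tfrac cHg^{\rm TD};\,g^{\rm MC}\big)$ and $W_t=W_{t-1}+\beta g_tg_t^\top$.
> 4. Let $\xi_{t+1}$ be the projection of $\xi_t-W_t^{-1}g_t$ onto $\Xi$ in the norm $\|u\|_{W_t}=(u^\top W_tu)^{1/2}$.
>
> Return $\bar\xi=T^{-1}\sum_{t\le T}\xi_t$.

Step 4 is the online Newton step of Hazan et al. (2007). Although $\delta$ is unknown, step 2 can be carried out exactly by the following result.

**Proposition 1 (Dughmi et al., 2017, Theorem 3.4).** Given $\lambda>4$ and sample access to $A$ distributions on $[0,1]$ with unknown means $u_a\in(0,1)$, one can draw an index with probability exactly proportional to $e^{\lambda u_a}$. This takes expected polynomial time and $O(\lambda^4A^2\log(\lambda A))$ samples in expectation.

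**Remark 1 (Operation complexity).** We have $\pi^+\propto e^{(Q+2\delta)/\tau}$. Under Assumption 1 below, $Q+2\hat\delta\in[-5,5]$, so Proposition 1 applies to $(Q+2\hat\delta+6)/12$ with $\lambda=12/\tau$. An iteration therefore costs $\widetilde O(H+A^2\tau^{-4})$ queries in expectation, one rank-one update, and one convex projection in dimension $d$.

To explain the algorithm, let $K(\pi')=\langle\mu_*,\mathrm{KL}(\pi_*\|\pi')\rangle$, where the divergence is taken state by state. Define

$$\mathcal E_\pi=H\big(K(\pi)+K(\pi^+)\big),\qquad \mathcal E_Q=\|Q-Q_*\|_{x_*}^2,\qquad \mathcal E_M=\|M-M_\circ\|_\varrho^2,$$

and let $\mathcal E$ be their sum. A bar over a gradient denotes its mean at fixed $\xi$.

**Lemma 1 (Descent direction; informal).** In a monotone game with $\epsilon=0$, for an absolute constant $C$,

$$\begin{aligned}
\langle\bar g^\times,\xi-\xi_\circ\rangle&\ge\tfrac{\tau}{2H}\mathcal E_\pi,\\
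\langle\bar g^{\rm MC},\eta-\eta_\circ\rangle&\ge\tfrac12\mathcal E_M-CF\mathcal E_\pi,\\
\langle\bar g^{\rm TD},\theta-\theta_\circ\rangle&\ge\tfrac1{8H}\mathcal E_Q-CH(\mathcal E_\pi+\mathcal E_M).
\end{aligned}$$

The formal version is Lemma 5.

**Triangular coupling.** Each negative term is controlled by an earlier line. A weighted sum is therefore a descent direction, however strong the interaction is.

**Self-bounding noise.** The cross-gradient alone controls only the policy error, whereas its noise also depends on the value and population errors. The semi-gradients supply control of those two errors.

## 4 Sample complexity and approximation error

**Assumption 1 (Scale).** $|r_M|\le1$ for all $M$, $\|Q_*\|_\infty\le1$, and $\tau\le1$.

**Assumption 2 (Nearly monotone interaction).** The reward is $r_M(s,a)=r^0_M(s,a)-f_M(s)$, and for all $M,M',s,a$,

$$\langle M-M',f_M-f_{M'}\rangle\ge0,\qquad \|f_M-f_{M'}\|_\infty\le\|M-M'\|_1,$$

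$$\max\big\{|r^0_M(s,a)-r^0_{M'}(s,a)|,\ \mathsf h\big(P_M(\cdot|s,a),P_{M'}(\cdot|s,a)\big)\big\}\le L_0\|M-M'\|_1,$$

where $L_0\le c^3\tau/(FH^4)$.

The unit bounds in these assumptions and in $\Xi$ are a normalization. Dividing $r$, $Q$ and $\tau$ by a common constant changes neither policies nor populations. The reward scale, parameter radius and strength of the monotone interaction thus enter only through $1/\tau$. Lasry–Lions monotone games have $L_0=0$, and weakly coupled games have $f=0$. The learner need not know the decomposition.

Define

$$\mathrm{Err}(\xi)=\|Q-Q_*\|_{x_*}+\|M-\mu_*\|_1+\|x^\pi_M-x_*\|_1.$$

**Theorem 1 (Learning with resets).** Under Assumptions 1 and 2, CrossSGD satisfies, for every $T\ge1$,

$$\mathbb E\,\mathrm{Err}(\bar\xi)^2\ \lesssim\ \frac{F^2H^6}{\tau^2}\Big(\epsilon^2+\frac{Fd\log(1+T)}{T}\Big).$$

**Corollary 1 (Sample complexity).** For $\varepsilon\in(0,1)$, CrossSGD returns a policy and population with expected gap $O(\varepsilon+FH^3\epsilon/\tau)$. The expected number of queries is

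$$\widetilde O\big((H+A^2\tau^{-4})\,F^3H^6d\,\tau^{-2}\varepsilon^{-2}\big).$$

The rate $1/T$ in Theorem 1 is optimal up to the logarithm. With two absorbing states and unknown $\nu$, finding $\mu_*$ already amounts to estimating the bias of a coin.

When the Gram matrices are nondegenerate, as Zhang, Chen and Di assume, preconditioning is unnecessary.

**Corollary 2 (Linearly decaying step-size).** Suppose also that $\epsilon=0$, and that $\mathbb E_{x_*}[\phi\phi^\top]$ and $G_\psi$ have eigenvalues at least $\lambda>0$. Replace step 4 by the Euclidean projection of $\xi_t-g_t/(2w\lambda t)$. Then

$$\mathbb E\|\xi_{T+1}-\xi_\circ\|^2\lesssim\frac{F^2d}{w^2\lambda^2T}.$$

**Remark 2 (Discounting along the stationary chain).** Suppose rewards on the chain with replacements are discounted by a further factor $\gamma'$. After a constant shift, the equilibrium value solves $Q_*=r_{\mu_*}+\gamma'\gamma P_*V_*$. Under Assumption 1 for this shifted value, it satisfies (2) up to $1-\gamma'$. The proof of Theorem 1 uses the Bellman equation only in Lemma 4(i), where this error can be added to $\zeta$. The theorem then holds with $\epsilon+(1-\gamma')$ in place of $\epsilon$.

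## 5 Lower bounds without resets or a small population basis

**Theorem 2 (Resets and population features are necessary).** For every $n\ge8$ there are two families of finite MFGs with

$$A=2,\qquad H=d_1=n+1,\qquad \tau\gtrsim n^{-2},\qquad \epsilon=0.$$

They satisfy Assumptions 1 and 2 with $L_0=0$, and $f$ is the gradient of a convex quadratic function of $M$. Within each family, only the transition kernel is unknown.

**(a)** In the first family, $d_2=F=4n+2$. For every reset-free learner making at most $2^n/100$ queries, there is a game on which its output $(\hat\pi,\hat M)$ satisfies

$$\mathbb E\|\mu^{\hat\pi}-\mu_*\|_1\ge\tfrac15,\qquad \mathbb E\,\mathrm{Gap}(\hat\pi,\hat M)\gtrsim n^{-3}.$$

**(b)** In the second family, $d_2=2^n$. The same conclusion holds for learners that may query any state.

Here we write $\mu^{\hat\pi}$ because the occupancy does not depend on $M$. CrossSGD solves the first family to any inverse-polynomial accuracy with $\mathrm{poly}(n)$ queries, so resets give an exponential speedup. Part (b) shows that value features cannot replace a small population basis.

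In both families, $V_*$ is also linear in known features. For unregularized single-agent MDPs, linearity of both $Q^*$ and $V^*$ suffices for online learning with polynomially many samples (Du et al., 2021). For regularized monotone games it does not suffice even with a generative model.

In the hard games, a secret action sequence opens a vault. At equilibrium, the crowd in the vault creates costs that make agents prefer exactly that sequence, and congestion cancels the vault's reward. A learner who tries a wrong sequence discovers only that nobody reaches the vault. This excludes one candidate out of $2^n$.

## 6 Conclusion

In monotone MFGs, bases that approximate the equilibrium support polynomial-time learning at the optimal statistical rate. The population basis provides both an approximation of the mean field and the states at which to reset, and in general those resets cannot be avoided.

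Our results concern positive temperatures and finite action sets. We have not optimized the powers of $F$, $H$ and $1/\tau$.

# Appendix

## A Preliminary lemmas

**Lemma 2 (Change of measure).** For probability measures $p,p'$, with $\mathsf h=\mathsf h(p,p')$, and a function with $|z|\le b$,

$$\|z\|_{p'}\le\|z\|_p+b\mathsf h,\qquad |\langle p'-p,z\rangle|\le2\mathsf h\|z\|_p+b\mathsf h^2.$$

*Proof.* Use densities with respect to $p+p'$, and put $u=\sqrt{p'}-\sqrt p$. The first bound is the triangle inequality for $z\sqrt{p'}=z\sqrt p+zu$. The second follows from $p'-p=2u\sqrt p+u^2$ and Cauchy–Schwarz. ∎

**Lemma 3 (Stability of occupancies).** For any policies $\pi,\pi'$ and populations $M,M'$,

$$\mathrm{KL}(x^\pi_M\|x^{\pi'}_M)\le H\langle\mu^\pi_M,\mathrm{KL}(\pi\|\pi')\rangle,\qquad \mathsf h(x^\pi_M,x^\pi_{M'})\le\sqrt HL_0\|M-M'\|_1.$$

*Proof.* An occupancy is the law of $(s_n,a_n)$ at an independent time $n$ with $\Pr(n\ge j)=\gamma^j$. By data processing, it suffices to compare the joint laws of $n$ and the path up to $n$.

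For the first bound, the chain rule gives $\sum_j\gamma^j\,\mathbb E\,\mathrm{KL}(\pi\|\pi')(s_j)$, which equals the stated right side.

For the second, let $h_0$ be the supremum over $(s,a)$ of the Hellinger distance between the kernels. Each transition has affinity $\int\sqrt{dP_M\,dP_{M'}}\ge1-h_0^2/2$. Integrating backward, paths with $n$ transitions have affinity at least $(1-h_0^2/2)^n$. Their squared Hellinger distance is therefore at most $nh_0^2$, and $\mathbb En\le H$. ∎

Now fix $\xi\in\Xi$ and use the notation of Section 3. Put $x=x^\pi_M$, $\mu=\mu^\pi_M$, $y=M\pi^+$, and

$$e=Q-Q_*,\quad v=V-V_*,\quad q=Q_\circ-Q_*,\quad m=M-M_\circ,\quad \Delta f=f_M-f_{\mu_*}.$$

We regard $m$ as a function. Then $|e|,|v|\le2$, $|q|\le\epsilon_\phi$, $|m|\le F$, and $|\delta|,|\hat\delta|\le3$. Finally, set

$$\sigma=\epsilon+\sqrt HL_0\|M-\mu_*\|_1,\qquad D=\sqrt{\mathcal E}+\sigma.$$

In Lemmas 4–7, implicit constants do not depend on $c\le1$.

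**Lemma 4 (Error relations).**

(i) We have $\delta=\gamma Pv-e-\Delta f+\zeta$ for a function $\zeta$ with $\|\zeta\|_\infty\le3L_0\|M-\mu_*\|_1\le3\sigma$. Also, $\|\Delta f\|_\infty\le\|M-\mu_*\|_1\le\sqrt{\mathcal E_M}+2\epsilon$.

(ii) Both $\mathsf h(x,x_*)$ and $\mathsf h(M_\circ\pi^+,x_*)$ are at most $\sqrt{\mathcal E_\pi}+\sigma$. Also, $\|y-x_*\|_1+\|y-x\|_1\lesssim D$.

(iii) We have $v-e=\tau\log(\pi_*/\pi)$ and $\pi_*e\le v\le\pi e$. Moreover, $\|\pi e-\pi_*e\|_{\mu_*}^2\le8\mathcal E_\pi$ and $\|v\|_{\mu_*}+\|\pi e\|_{\mu_*}\lesssim D$.

(iv) The functions $e(s,a)$, $\gamma v(s')$ and $\gamma(\pi e)(s')$ have $L_2$ norm $\lesssim D$ under each of $x_*\otimes P_*$, $x\otimes P$ and $M_\circ\pi^+\otimes P$.

*Proof.* (i) Subtract the Bellman equation in (2) from the definition of $\delta$. This gives the identity with $\zeta=r^0_M-r^0_{\mu_*}+\gamma(P-P_*)V_*$. The bounds follow from Assumption 2, $\|M-M_\circ\|_1\le\|m\|_\varrho$, and $\|M_\circ-\mu_*\|_1\le2\epsilon_\psi$.

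(ii) Apply Lemma 3 with the intermediate law $x^\pi_{\mu_*}$ to obtain

$$\mathsf h(x,x_*)\le\sqrt{HK(\pi)}+\sqrt HL_0\|M-\mu_*\|_1. \tag{3}$$

Passing through $\mu_*\pi^+$ gives $\mathsf h(M_\circ\pi^+,x_*)\le\epsilon_\psi+\sqrt{K(\pi^+)}$. For the last claim, also use $\|y-M_\circ\pi^+\|_1\le\sqrt{\mathcal E_M}$.

(iii) The identity follows from the definition of $\pi_Q$. Averaging it under $\pi_*$ and under $\pi$ gives the two pointwise inequalities. Pinsker's inequality gives

$$|\pi e-\pi_*e|^2\le4\|\pi-\pi_*\|_1^2\le8\,\mathrm{KL}(\pi_*\|\pi).$$

Integrate this against $\mu_*$, and use $\|\pi_*e\|_{\mu_*}^2\le\mathcal E_Q$.

(iv) By (1), $\gamma x_*P_*\le\mu_*$, so (iii) proves the claim for the first law. By (ii) and Assumption 2, the other laws are within Hellinger distance $\sqrt{\mathcal E_\pi}+2\sigma$ of the first. Apply Lemma 2. ∎

## B Sample complexity analysis

### B.1 Key lemmas

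**Lemma 5 (Component descent).** There is an absolute constant $C_0\ge1$ such that

$$\langle\bar g^\times,\xi-\xi_\circ\rangle\ge\tfrac\tau{2H}\mathcal E_\pi-C_0\sigma D, \tag{4}$$

$$\langle\bar g^{\rm MC},\eta-\eta_\circ\rangle\ge\tfrac12\mathcal E_M-C_0F(\mathcal E_\pi+\sigma^2), \tag{5}$$

$$\langle\bar g^{\rm TD},\theta-\theta_\circ\rangle\ge\tfrac1{8H}\mathcal E_Q-C_0H(\mathcal E_\pi+\mathcal E_M+\sigma^2). \tag{6}$$

*Proof of (4).* For a state-action function $z$, define

$$\mathcal R(z)=(1-\gamma)\langle\nu,\pi z\rangle+\langle y,\gamma P\pi z-z\rangle.$$

The definition of $g^\times$ gives

$$\langle\bar g^\times,\xi-\xi_\circ\rangle=\big[\mathcal R(e)-\langle M-\mu_*,\pi^+\delta\rangle\big]-\mathcal R(q)+\langle M_\circ-\mu_*,\pi^+\delta\rangle. \tag{7}$$

We first bound the bracket. Equation (1) for $\mu_*$ and the identity $\langle x_*,v-e\rangle=\tau K(\pi)$ give

$$(1-\gamma)\langle\nu,v\rangle=\tau K(\pi)-\langle x_*,\gamma P_*v-e\rangle.$$

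Since $\pi e\ge v$, Lemma 4(i) yields

$$\begin{aligned}
\mathcal R(e)&\ge(1-\gamma)\langle\nu,v\rangle+\langle y,\gamma Pv-e\rangle\\
&=\tau K(\pi)+\langle y-x_*,\delta+\Delta f-\zeta\rangle+\gamma\langle x_*,(P-P_*)v\rangle.
\end{aligned}$$

Monotonicity gives $\langle y-x_*,\Delta f\rangle=\langle M-\mu_*,\Delta f\rangle\ge0$. The term involving $\zeta$ is $O(\sigma D)$ by Lemma 4(i) and (ii). The last term is $O(\sigma D)$ by Lemmas 2 and 4(iv), because $\mathsf h(x_*\otimes P,x_*\otimes P_*)\le\sigma$.

It remains to treat $\delta$. At each state, it differs from $\frac\tau2\log(\pi^+/\pi)$ by a constant. Hence

$$\pi^+\delta-\pi_*\delta=\tfrac\tau2\big[\mathrm{KL}(\pi^+\|\pi)+\mathrm{KL}(\pi_*\|\pi^+)-\mathrm{KL}(\pi_*\|\pi)\big].$$

Integrating against $\mu_*$ gives

$$\langle y-x_*,\delta\rangle\ge\langle M-\mu_*,\pi^+\delta\rangle+\tfrac\tau2\big(K(\pi^+)-K(\pi)\big).$$

The bracket in (7) is therefore at least $\frac\tau2(K(\pi)+K(\pi^+))-O(\sigma D)$.

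For the second term of (7), equation (1) for $\mu$ gives $\mathcal R(q)=\langle y-x,\gamma P\pi q-q\rangle$. Thus $|\mathcal R(q)|\le2\epsilon_\phi\|y-x\|_1\lesssim\sigma D$.

For the third, Jensen's inequality and Lemma 4(i) and (iv) give $\|\pi^+\delta\|_{M_\circ}\lesssim D$. Lemma 2 then gives $|\langle M_\circ-\mu_*,\pi^+\delta\rangle|\lesssim\epsilon_\psi D+\epsilon_\psi^2\lesssim\sigma D$.

*Proof of (5).* The left side equals $\langle M-\mu,m\rangle=\mathcal E_M-\langle\mu-M_\circ,m\rangle$. Let $\mathsf h=\mathsf h(\mu,M_\circ)$, which is at most $\sqrt{\mathcal E_\pi}+2\sigma$. Since $\|m\|^2_{M_\circ}\le F\mathcal E_M$, Lemma 2 bounds the left side below by

$$\mathcal E_M-2\mathsf h\sqrt{F\mathcal E_M}-F\mathsf h^2\ge\tfrac12\mathcal E_M-3F\mathsf h^2.$$

*Proof of (6).* The left side equals $-\langle x,(e-q)\delta\rangle$. Write

$$-\delta=e-\gamma P\pi e+z,\qquad z=\gamma P(\pi e-v)+\Delta f-\zeta,$$

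and put $\alpha=\|e\|_x$ and $b=\|z\|_x$. Because $\gamma xP\le\mu$, every state function $u$ satisfies $\|\gamma Pu\|_x\le\sqrt\gamma\|u\|_\mu$. In particular, $\|\gamma P\pi e\|_x\le\sqrt\gamma\,\alpha$. Lemmas 2 and 4 also give

$$b\le\|\pi e-v\|_{\mu_*}+4\mathsf h(\mu,\mu_*)+\|\Delta f-\zeta\|_\infty\lesssim\sqrt{\mathcal E_\pi}+\sqrt{\mathcal E_M}+\sigma.$$

Using $1-\sqrt\gamma\ge1/(2H)$ and Young's inequality, the left side of (6) is at least

$$\frac{\alpha^2}{2H}-\alpha b-\sigma(2\alpha+b)\ge\frac{\alpha^2}{4H}-O\big(H(b^2+\sigma^2)\big).$$

Finally, Lemma 2 gives $\mathcal E_Q\le2\alpha^2+8\mathsf h^2(x,x_*)$, and Lemma 4(ii) completes the proof. ∎

Let $g$ be the direction in step 3 of Algorithm 1, and let $X=\langle g,\xi-\xi_\circ\rangle$.

**Lemma 6 (Gradient bounds).** We have $\|g\|^2\lesssim F^2d$ and $\mathbb EX^2\lesssim FD^2$.

*Proof.* The first bound follows from $\|\phi\|\le1$, $\|\psi\|\le F\sqrt d$, $M\le F$ and $|\hat\delta|\le3$.

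For the second, put $e_\circ=e-q=Q-Q_\circ$ and $Y=\gamma(\pi e_\circ)(\tilde s')-e_\circ(\tilde s,\tilde a)$. Then $|Y|\le4$ and

$$X=(1-\gamma)(\pi e_\circ)(s_0)+M(\tilde s)Y-m(\tilde s)\hat\delta(\tilde O)-\tfrac{c\kappa}He_\circ(s,a)\hat\delta(O)+\kappa\big(\langle M,m\rangle-m(s)\big).$$

We bound the second moments of these five terms in order.

1. The first is $O(D^2)$, by $(1-\gamma)\nu\le\mu_*$ and Lemma 4(iii).
2. Since $M^2\le2FM_\circ+2m^2$, the second is at most $2F\|Y\|^2_{M_\circ\pi^+\otimes P}+32\mathcal E_M$. This is $O(FD^2)$ by Lemma 4(iv).
3. The third is at most $9\mathcal E_M$.
4. The fourth is $O(D^2)$ by Lemma 4(iv).
5. We have $\langle M,m\rangle^2\le F\mathcal E_M$ and $\|m\|_\mu\le\sqrt{F\mathcal E_M}+F\mathsf h(\mu,M_\circ)\lesssim FD$. Since $\kappa F\le1$, the fifth is $O(D^2)$. ∎

**Lemma 7 (Descent).** If $c$ is sufficiently small, then

$$\mathbb EX\ge2w\mathcal E-O(\epsilon^2/w),\qquad \beta\,\mathbb EX^2\le w(\mathcal E+\epsilon^2).$$

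*Proof.* Add (4), (5) and (6) with weights $1$, $\kappa$ and $c\kappa/H$. For $c\le1/(8C_0)$, the coefficients of $\mathcal E_\pi$, $\mathcal E_M$ and $\mathcal E_Q$ are at least $\tau/(4H)$, $\kappa/4$ and $c\kappa/(8H^2)$. Each is at least $4w$. Young's inequality gives

$$\mathbb EX\ge4w\mathcal E-O(\sigma\sqrt{\mathcal E}+\sigma^2)\ge3w\mathcal E-O(\sigma^2/w).$$

Assumption 2 gives $L_0\le32cw/H$. By Lemma 4(i), it follows that $\sigma^2\lesssim\epsilon^2+c^2w^2\mathcal E_M$. This proves the first claim for small $c$.

It also gives $D^2\lesssim\mathcal E+\epsilon^2$. The second claim now follows from Lemma 6 and $\beta F=32cw$. ∎

### B.2 Proof of Theorem 1

We combine the second-order regret bound of Hazan et al. (2007) with the variance bound above, as in van Erven and Koolen (2016).

Let $u_t=\xi_t-\xi_\circ$ and $X_t=\langle g_t,u_t\rangle$. Nonexpansiveness of the projection gives

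$$\|u_{t+1}\|^2_{W_t}\le\|u_t\|^2_{W_{t-1}}+\beta X_t^2-2X_t+g_t^\top W_t^{-1}g_t.$$

By the matrix determinant lemma,

$$\beta g_t^\top W_t^{-1}g_t=1-\frac{\det W_{t-1}}{\det W_t}\le\log\frac{\det W_t}{\det W_{t-1}}.$$

For small $c$, Lemma 6 gives $\beta\|g_t\|^2\le d$. Thus $\log\det W_T\le d\log(\operatorname{tr}W_T/d)\le d\log(1+T)$. Summing and using $\|u_1\|^2\le6$, we obtain

$$\sum_{t\le T}(2X_t-\beta X_t^2)\le6+\beta^{-1}d\log(1+T).$$

Each iteration uses fresh samples, so Lemma 7 applies conditionally on the past. Now fix $c$. Taking expectations gives

$$\frac1T\sum_{t\le T}\mathbb E\,\mathcal E(\xi_t)\lesssim\frac1{w^2}\Big(\epsilon^2+\frac{Fd\log(1+T)}T\Big).$$

The function $HK(\pi)+\mathcal E_Q+\mathcal E_M$ is at most $\mathcal E$. It is also convex in $\xi$, because $\tau K(\pi)=\langle x_*,v-e\rangle$ and $V$ is convex in $\theta$. Its expectation at $\bar\xi$ therefore satisfies the same bound. Finally, (3) and Lemma 4(i) give

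$$\mathrm{Err}^2\lesssim HK(\pi)+\mathcal E_Q+\mathcal E_M+\epsilon^2.$$

Substituting the value of $w$ proves the theorem. ∎

### B.3 Proof of corollaries

*Corollary 1.* For any policy $\pi'$, test (1) against $V_*$ and use $r_M+\gamma P_MV_*=Q_*+\zeta-\Delta f$. This gives

$$J(\pi',M)=(1-\gamma)\langle\nu,V_*\rangle+\langle x^{\pi'}_M,\zeta-\Delta f\rangle-\tau\langle\mu^{\pi'}_M,\mathrm{KL}(\pi'\|\pi_*)\rangle. \tag{8}$$

The middle term is $O(\|M-\mu_*\|_1)$. The last term, including its sign, is always nonpositive. For $\pi'=\pi$ it equals

$$\langle x,v-e\rangle\ge\tau K(\pi)-4\|x-x_*\|_1.$$

Also, $\|M-\mu\|_1\le\mathrm{Err}(\xi)$. Hence $\mathrm{Gap}(\pi,M)\lesssim\mathrm{Err}(\xi)$. Apply Theorem 1 and Remark 1. ∎

*Corollary 2.* Here $\mathcal E\ge\lambda\|\xi-\xi_\circ\|^2$. Put $a_t=\mathbb E\|\xi_t-\xi_\circ\|^2$. Lemmas 6 and 7 give

$$a_{t+1}\le(1-2/t)a_t+B/t^2,\qquad B\lesssim F^2d/(w\lambda)^2.$$

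Thus $a_2\le B$, and induction gives $a_{t+1}\le B/t$. ∎

## C Proof of Theorem 2

### C.1 The games

Let the actions be $\pm1$, and set

$$\gamma=\frac n{n+1},\qquad \tau=\frac{2\gamma}{n\log n},\qquad N=(8(n+1))^n.$$

We normalize the scale at the end of Section C.2. The states are:

- a root $o$, which forms layer $0$, with $\nu$ concentrated at $o$;
- lock states $(j,b,\ell)$, with layer $j\in[n]$, bit $b=\pm1$ and label $\ell\in[N]$;
- absorbing vault states $[j,b]$, with $j\in[n]$ and $b=\pm1$;
- an absorbing state $\bot$.

A game is indexed by a key $k\in\{\pm1\}^n$ and sets $G_j\subseteq[N]$ of size $\gamma^{j-1}N$. The root is *on track*. A lock state $(j,b,\ell)$ is on track if $b=k_j$ and $\ell\in G_j$.

Action $a$ in layer $j-1$ leads to $(j,a,\ell)$, where $\ell$ is uniform on

$$\begin{cases}[N],&a\ne k_j,\\ G_j,&a=k_j\text{ and the current state is on track},\\ [N]\setminus G_j,&\text{otherwise.}\end{cases}$$

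The third case does not occur for $j=1$. A path from the root is on track exactly when its actions form a prefix of $k$. From layer $n$, an on-track state moves to $[j,k_j]$ with $j$ uniform in $[n]$. Every other state in layer $n$ moves to $\bot$.

Let $\mathbf e_j$ be the standard basis vectors of $\mathbb R^n$. Since $\gamma^{-n}\le\exp(1)$ and $n\ge8$, the numbers

$$\omega_j=\gamma^{-2n-1}\big(1+(2\gamma-1)\gamma^{j+1}\big)$$

are at most $17$. Define

$$\chi(j,b,\ell)=b\,\mathbf e_j,\qquad \chi([j,b])=-\omega_jb\,\mathbf e_j,\qquad \chi(o)=\chi(\bot)=0.$$

Put $Z(M)=\int\chi\,dM$ and $f_M(s)=\chi(s)^\top Z(M)$. Then $f$ is the gradient of $\frac12\|Z(M)\|^2$, so it is monotone, and its Lipschitz constant is at most $289$. Set $r^0([j,b],a)=\omega_j/n$, and $r^0=0$ elsewhere. The reward function depends on neither $k$ nor the sets $G_j$.

### C.2 The equilibrium is representable

Let $\pi_*$ play $k_j$ with probability $\gamma$ throughout layer $j-1$, for each $j\in[n]$, and play uniformly elsewhere. Let $\mu_*$ be its state occupancy.

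Layer $j$ has mass $(1-\gamma)\gamma^j=\gamma^{j+1}/n$, and each vault state $[j,k_j]$ has mass $\gamma^{2n+1}/n$. Hence

$$Z_j(\mu_*)=\frac{k_j}n\big((2\gamma-1)\gamma^{j+1}-\omega_j\gamma^{2n+1}\big)=-\frac{k_j}n.$$

Against $\mu_*$, the reward is $bk_j/n$ at $(j,b,\ell)$ and $\omega_j(1-bk_j)/n$ at $[j,b]$. So the soft value is $H\omega_j(1-bk_j)/n$ at $[j,b]$, and zero at $\bot$. Every successor of layer $n$ has value zero, which gives $Q_*=V_*=bk_n/n$ on that layer.

Set $U_n=0$ and $U_j=\gamma U_{j+1}+\tau\log\cosh(\gamma/(n\tau))$, so that $0\le U_j\le1$. For $j<n$, backward induction gives

$$Q_*((j,b,\ell),a)=\frac{bk_j}n+\gamma\Big(\frac{ak_{j+1}}n+U_{j+1}\Big),\qquad V_*(j,b,\ell)=\frac{bk_j}n+U_j.$$

At the root, the term $bk_j/n$ is omitted. The softmax odds in favor of the key bit are $\exp(2\gamma/(n\tau))=n=\gamma/(1-\gamma)$. Therefore $\pi_{Q_*}=\pi_*$, and $(Q_*,\mu_*)$ is an MFE.

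These formulas show that $Q_*$ and $V_*$ are linear in $(1;k)$ at every state, with coefficients independent of the game. The coefficient vector for $Q_*$ has norm at most $28$. Divide it by $28$ to define $\phi$.

Next, condition on reaching layer $j$ with bit $k_j$ under $\pi_*$. The path is on track with probability $\gamma^{j-1}=|G_j|/N$, so its label is uniform on $[N]$. The label is also uniform when the bit is $-k_j$. Thus $\mu_*$ is a mixture of $4n+2$ known measures: the uniform laws on the sets $\{(j,b)\}\times[N]$, and the point masses at the remaining states. Take these as the population basis and their average as $\varrho$.

Finally, divide $r$, $Q_*$ and $\tau$ by $300\sqrt n$. Assumptions 1 and 2 now hold with $L_0=0$, the equilibrium parameter lies in $\Xi$, and $\tau\gtrsim n^{-2}$.

### C.3 Proof of part (a)

Draw $k$ and the sets $G_j$ independently and uniformly. Let the learner make at most $T\le2^n/100$ queries. Append a test run of $\hat\pi$ for $n$ steps from the root, without exits. There are at most $T'=T+n\le2^n$ queries in total.

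Attach to each observed lock state the action word through which it was first obtained from the root. The state is on track exactly when its word is a prefix of $k$. Compare the game with a *null game*, in which every label is uniform on $[N]$ and layer $n$ always leads to $\bot$.

Condition on $k$ and the transcript. Consider a query that leads to layer $j$ with bit $k_j$. By symmetry, all labels not yet observed with that layer and bit are equally likely. The set from which the label is drawn has size at least $N/(n+1)$. A previously observed label therefore occurs with probability at most $(n+1)T'/N$. Consequently, the new label can be coupled to a uniform label with at most this probability of disagreement. Labels with bit $-k_j$ are already uniform.

We can thus couple the two runs until the full word $k$ is first obtained, with total failure probability at most $(n+1)T'^2/N\le2^{-n}$. The null run is independent of $k$ and contains at most $T+1$ words of length $n$. Hence the real run obtains $k$ with probability at most $(T+2)2^{-n}$.

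The vault mass of $\mu^{\hat\pi}$ is at most the probability that the test run ends on track. It follows that

$$\mathbb E\,\mu^{\hat\pi}(\mathrm{vault})\le(T+2)2^{-n}<0.02,\qquad \mu_*(\mathrm{vault})=\gamma^{2n+1}\ge\tfrac89\exp(-2)>0.12.$$

Therefore $\mathbb E\|\mu^{\hat\pi}-\mu_*\|_1\ge1/5$ on average over the games, and so on at least one game.

For the gap, write $\hat\mu=\mu^{\hat\pi}$. Lipschitz continuity of $f$ gives $\mathrm{Gap}(\hat\pi,\hat\mu)\le2\,\mathrm{Gap}(\hat\pi,\hat M)$. Monotonicity, identity (8) at $M=\mu_*$, Lemma 3 and Pinsker's inequality give

$$\begin{aligned}
\mathrm{Gap}(\hat\pi,\hat\mu)&\ge J(\pi_*,\hat\mu)-J(\hat\pi,\hat\mu)\\
&=J(\pi_*,\mu_*)-J(\hat\pi,\mu_*)+\langle\hat\mu-\mu_*,f_{\hat\mu}-f_{\mu_*}\rangle\\
&\ge\tau\langle\hat\mu,\mathrm{KL}(\hat\pi\|\pi_*)\rangle\ \ge\ \frac\tau{2H}\|\hat\mu-\mu_*\|_1^2.
\end{aligned}$$

Taking expectations proves (a), since $\tau/H\gtrsim n^{-3}$. ∎

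### C.4 Proof of part (b)

Replace the label in layer $j$ by the entire action word of length $j$, whose last letter is $b$. The lock becomes a known deterministic binary tree. Leaf $k$ leads to the vault as before, and every other leaf leads to $\bot$.

The calculations of $Z(\mu_*)$, $Q_*$ and $V_*$ in Section C.2 are unchanged. Take the $2^n$ possible equilibrium populations as the basis. This basis is common to all games in the family, and $\epsilon=0$.

Even for a learner that may query any state, the game agrees with the null game, in which all leaves lead to $\bot$, until leaf $k$ is queried. The learner and the appended test run touch at most $T+1$ leaves. For uniform $k$, this gives $\mathbb E\,\mu^{\hat\pi}(\mathrm{vault})\le(T+1)2^{-n}<0.02$. Both bounds now follow as in part (a). ∎
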